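# Nonmonotone Resource Allocation by Function Evaluations: Local Minimax Is Fast, Deterministic Equalization Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** With nondecreasing costs, a resource can be divided by equalizing the costs of the activities, and this takes polylogarithmically many cost evaluations. We prove that this fails without monotonicity. For three nonnegative 1-Lipschitz costs that vanish at zero, an equalizing allocation always exists, but every deterministic algorithm needs $2^{\Omega(\sqrt{\log(1/\varepsilon)})}$ evaluations to equalize them within $\varepsilon$. This is superpolynomial in the number of digits of accuracy, and it holds even when the exact solution is unique. Superpolynomial deterministic bounds follow for stationary points of separable objectives accessed through their derivatives, and for congestion games on three links. In contrast, a local minimum of $\max_i f_i(x_i)$ can be found for $n$ arbitrary costs on integer ranges of length at most $R$ with $O(n\log(nR))$ evaluations, which is optimal for $R\ge n^2$. Finally, equalization of $n$ nonnegative 1-Lipschitz costs vanishing at zero takes polynomially many queries if minima over intervals can be queried.

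Categories and Subject Descriptors: G.1.6 [**Mathematics of Computing**]: Optimization

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Resource allocation, minimax optimization, nonmonotone costs, local optimization, oracle complexity, congestion games

## 1. INTRODUCTION

A resource allocation problem asks how a fixed amount $L$ should be divided among $n$ activities. The feasible allocations form the set

$$C=\{x:\ \textstyle\sum_i x_i=L,\ \ \alpha_i\le x_i\le\beta_i\}. \tag{1}$$

Activity $i$ incurs the cost $f_i(x_i)$. Two standard goals are

$$\text{MINIMAX:}\qquad \text{minimize } F(x)=\max_i f_i(x_i)\text{ over } C, \tag{2}$$

$$\text{EQUALIZE:}\qquad \text{find } x\in C\text{ with } f_1(x_1)=\dots=f_n(x_n). \tag{3}$$

If $f_i(x_i)$ is the running time of a processor with load $x_i$, then (2) asks for early completion and (3) asks that all processors finish together.

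For nondecreasing costs, a solution of (3) solves (2). It also minimizes the convex objective $\sum_i\int^{x_i}f_i$. This principle underlies much of the classical theory [1], [12], and the resulting algorithms inspect very little of the data. For integer variables and $L\ge 2n$, $O(n\log(L/n))$ evaluations suffice [5]; see also [9].

Haddad [6] dropped monotonicity and characterized the local minima of $F$. Away from the bounds, and for costs without flat pieces, they are of two kinds. Either an activity of largest cost is at a local minimum of its own cost (his condition $C_1$), or all costs are equal and are all increasing or all decreasing ($C_2$, $C_3$). He locates the second kind by moving a horizontal line across the graphs. Brown [2] treats multimodal costs under knapsack constraints, and Haddad [7] treats nonconvex sums.

These methods work from a description of the whole of each function. When each value of $f_i$ comes from a measurement or a simulation, it is the number of evaluations that matters [3]. Global optimization is then expensive, since a narrow dip can hide the optimum. Two questions remain:

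1. Can a local minimum of $F$ be found with a number of evaluations polynomial in $n$ and in the number of digits of accuracy?
2. Can the costs be equalized within such a budget?

For two activities, bisection answers the second question affirmatively. Our main result is that for three the answer is negative for every deterministic algorithm.

Query lower bounds are known for fixed points and stationary points of general functions of two variables [8], [16]. They hide information at individual points of the plane, which is not possible here: one evaluation of $f_1$ is valid along a whole line of allocations. The closest result is due to Hollender, Maystre and Risse [10]. They prove a lower bound polynomial in $1/\varepsilon$ for cutting an interval into three pieces of equal value under a nonmonotone valuation. Their bound is larger than ours, but their middle piece has a value that depends on both of its endpoints. It therefore does not apply to costs that depend only on the amount received. I know of no earlier superpolynomial bound for (3).

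The paper establishes three results.

1. Deterministic equalization of three Lipschitz costs needs $2^{\Omega(\sqrt{\log(1/\varepsilon)})}$ evaluations (Theorem 1).
2. A local minimum of $F$ can be found for arbitrary costs with $O(n\log(nR))$ evaluations, where $R$ bounds the integer ranges (Theorem 2).
3. For nonnegative Lipschitz costs vanishing at zero, interval minima make equalization polynomial for every $n$ (Theorem 3).

Theorem 1 uses an adversary that changes the unqueried part of the instance, as in [8]. Theorem 2 combines the bracketing idea of Fibonacci search [13] with cuts through nearly central points, as in [14]. The proofs are self-contained.

## 2. DEFINITIONS AND PRELIMINARY ANALYSIS

### 2.1 Problem Formulation

An *evaluation* specifies $i$ and $x_i$ and returns $f_i(x_i)$ exactly. Evaluations may be adaptive. The lower bounds place no restriction on other computation.

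A *standard instance* has $L=1$ and $[\alpha_i,\beta_i]=[0,1]$, with every $f_i$ nonnegative, 1-Lipschitz and zero at $0$. An allocation is *$\varepsilon$-equalizing* if

$$\max_i f_i(x_i)-\min_i f_i(x_i)\le\varepsilon .$$

Every standard instance has an exactly equalizing allocation. This follows, for example, from Theorem 3 and compactness.

Sections 2.2–2.5 construct the adversary for Theorem 1. Fix an integer $d\ge1$ and put

$$T=2^d,\qquad K=16T^3,\qquad P=K^3. \tag{4}$$

### 2.2 Step Functions and Separated Pairs

A *cell* is an interval $(m,m+1)$ with $m$ a nonnegative integer. We use three functions $u,v,h$ on $[0,\infty)$, each with a constant integer value on every cell. After scaling, the first two activities will have costs $u(p)$ and $v(q)$. The third receives what is left and has cost $h(p+q)$.

Let $u[p]$ be the smallest interval containing the values of $u$ on the cells whose closures contain $p$. Define $v[q]$ and $h[s]$ in the same way. An inequality involving such an interval is asserted for all its elements.

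A pair $(p,q)$ is *separated* if two of the intervals $u[p]$, $v[q]$, $h[p+q]$ are disjoint. Those two intervals are then at distance at least 1.

The initial functions are

$$u=v=\begin{cases}0&\text{on }(0,2),\\ m&\text{on }(m,m+1),\ m\ge2,\end{cases}\qquad\quad h=\begin{cases}2&\text{on }(0,4),\\ 1&\text{on }(4,\infty).\end{cases} \tag{5}$$

### 2.3 Moves

The adversary keeps an integer *frontier* $t$, initially $t_0=2$. For each function it also keeps a set of integer *marks*, which record where that function has been queried. There are at most $T$ marks in all. The values on the cells adjacent to a mark must never change after the mark is recorded.

Move $j$ advances the frontier from $t_{j-1}$ to an integer $t_j>t_{j-1}$. It uses three integer *radii* $1\le a<b<c$. Let $A_j$ and $B_j$ be the current $u$-marks and $v$-marks in $(t_{j-1},t_j)$. Let $S_j$ be the current $h$-marks in $(2t_{j-1},2t_j)$. The *windows* of the move are

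$$H_j=S_j+[-a,a],\qquad V_j=B_j+[-b,b],\qquad U_j=A_j+[-c,c],$$

and its *cores* are

$$A_j^*=A_j+[-1,1],\qquad B_j^*=B_j+[-1,1].$$

Sums and differences of sets are taken elementwise. The move redefines the functions, cell by cell, as follows.

| Function | Interval | Values kept on | Rest of the window | Outside the window |
|---|---|---|---|---|
| $u$ | $(t_{j-1},t_j)$ | $A_j^*$ | $t_j-1$ | $0$ |
| $v$ | $(t_{j-1},t_j)$ | $B_j^*$ | $t_{j-1}$ | $0$ |
| $h$ | $(2t_{j-1},2t_j)$ | $H_j$ | (empty) | $t_j$ |

The move is *legal* if the following conditions hold, where $\partial$ denotes the boundary of a set.

- **(L0)** All $u$-marks and $v$-marks are farther than $c$ from $t_{j-1}$ and $t_j$. All $h$-marks are farther than $c$ from $2t_{j-1}$ and $2t_j$.
- **(L1)** $\partial H_j$ misses $A_j^*+B_j^*$.
- **(L2)** $\partial V_j$ misses $\bigcup_{i\le j}H_i-\bigcup_{i<j}U_i$.
- **(L3)** $\partial U_j$ misses $\bigcup_{i\le j}H_i-\bigcup_{i\le j}V_i$.

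By (L0), the windows lie inside the open intervals of the table, and no value next to a mark changes. The values kept on the cores lie in $[t_{j-1}+1,\,t_j-2]$.

Write $U,V,H$ for the unions of the windows made so far. After any sequence of legal moves, the following facts can be read from (5) and the table.

- **(F1)** If $p>t$, then $u[p]\ge t$ and $v[p]\ge t$. If $s>2t$, then $h[s]\le1$.
- **(F2)** If $p<t$, then $u[p]\le t-1$, and $u[p]=\{0\}$ unless $p\in U$. The same holds for $v$ and $V$. If $s<2t$, then $h[s]\ge1$.
- **(F3)** On $U_j$ we have $u[p]\le t_j-1$, and in its interior $u[p]\ge t_{j-1}+1$. On $V_j$ we have $v[q]\le t_j-2$, and in its interior $v[q]\ge t_{j-1}$.
- **(F4)** If $2t_{j-1}<s<2t$ and $s\notin H$, then $h[s]\ge t_j$.

**LEMMA 1**

*Suppose that all moves have been legal and that $t\notin(H-U)\cup(H-V)$. Then every pair other than $(t,t)$ is separated.*

**PROOF**

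Let $(p,q)\ne(t,t)$ and $s=p+q$.

If $p,q\ge t$, then $s>2t$ and one of $p,q$ exceeds $t$. Since $t\ge2$, (F1) separates the pair. If $p$ and $q$ lie strictly on opposite sides of $t$, then (F1) and (F2) separate $u[p]$ from $v[q]$.

We may therefore assume $p,q\le t$, so that $s<2t$. If $p<t$ and $p\notin U$, then $u[p]=\{0\}<h[s]$. The same applies to $q$. So each of $p,q$ may be assumed either to equal $t$ or to lie in a window of its function.

The smaller of $p,q$ then lies in a window of some move $i$, and $s>2t_{i-1}$. If $s\notin H$, then $h[s]\ge t_i$ by (F4). By (F3), this exceeds the interval at the smaller coordinate.

It remains to treat $s\in H$. The hypothesis excludes $p=t$ and $q=t$, so $p\in U_i$ and $q\in V_j$ for some $i,j$. Since $s<2t_{\max(i,j)}$, the window containing $s$ was made no later than move $\max(i,j)$. There are three cases.

(A) *$i>j$.* By (L3), $p$ is interior to $U_i$. Hence $u[p]>t_{i-1}\ge t_j>v[q]$.

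(B) *$i<j$.* By (L2), $q$ is interior to $V_j$. Hence $v[q]\ge t_{j-1}\ge t_i>u[p]$.

(C) *$i=j$.* By (L3), $p$ is interior to $U_j$, so $u[p]\ge t_{j-1}+1$.

- If $p\notin A_j^*$, then $u[p]=\{t_j-1\}>v[q]$.
- If $q\notin B_j^*$, then $v[q]\le t_{j-1}<u[p]$.
- Otherwise $s\in A_j^*+B_j^*$. Here $s\in(2t_{j-1},2t_j)$, so $s\in H_j$, and by (L1) it is an interior point. Thus $h[s]=\{1\}<u[p]$.

The pair is separated in every case. ∎

### 2.4 Clear States

A legal move may need wider windows than its predecessors. The next lemma bounds this growth. It also shows that windows made before a suitably chosen frontier can be ignored for a while.

The adversary's state is *$M$-clear* if both of the following hold:

- $t$ is farther than $M$ from the $u$-marks, the $v$-marks, and the sets $U$, $V$, $H-U$, $H-V$;
- $2t$ is farther than $M$ from the $h$-marks and from $H$.

**LEMMA 2**

*Suppose that at some moment, possibly the present one, the state was $M$-clear with frontier $y$. Let $w\ge1$ be an integer that bounds the radius of every nonempty window made since then. Suppose that the present state is $Pw$-clear, and let $m$ be an integer with*

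$$m\ge Pw,\qquad t+2Km\le y+M. \tag{6}$$

*Then there is a legal move with radii at most $Pw$ that advances the frontier by at most $Km$ and ends in an $m$-clear state.*

*If one further mark is announced in advance, keeping the total at most $T$, the move can be chosen so that the state remains $m$-clear when that mark is recorded after the move.*

**PROOF**

*The new frontier.* Let $Z$ consist of the $u$-marks, the $v$-marks, the halves of the $h$-marks, and the differences of an $h$-mark and a $u$- or $v$-mark. Include the announced mark, if there is one. Then $|Z|\le2T^2$.

Each element of $Z$ is within $3m$ of at most $7m$ integers, and $Km>14T^2m$. So some integer $t'\in(t,t+Km]$ is farther than $3m$ from $Z$. This is the new frontier.

*The radii.* Let $D$ be the set of numbers $|s_0-p_0-q_0|$, where $p_0,q_0,s_0$ range over the marks of $u,v,h$ respectively. Then $|D|\le T^3$. For any integer $\omega\ge1$,

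$$(4\omega+1)T^3<(K-1)\omega .$$

Hence some integer in $(\omega,K\omega]$ is farther than $2\omega$ from $D$. Choose $a$ in this way with $\omega=w$, then $b$ with $\omega=a$, and then $c$ with $\omega=b$. This gives $c\le Pw\le m$. Condition (L0) follows from the present clearness and the choice of $t'$.

*Old windows.* Call a window *old* if it was made before the moment with frontier $y$. Let $s\in H$ and $z\in U\cup V$, where these sets now include the new windows. We claim that

$$|s-z-y|>M\quad\text{if $s$ or $z$ lies in an old window.} \tag{7}$$

If both do, this is part of $M$-clearness. If only $s$ does, then $s<2y-M$ and $z>y$. If only $z$ does, then $z<y-M$ and $s>2y$. This proves (7).

The new windows of $u$ and $v$ lie in $[y,y+M]$ by (6). Therefore no violation of (L2) or (L3) involves an old window. Condition (L1) involves no earlier window at all.

*Other windows.* Any remaining violation of (L1), (L2) or (L3) gives a triple with $p+q=s$. One of its members is at distance exactly $\rho$ from a mark, and the other two are within $\omega$ of marks. Here $(\rho,\omega)$ is $(a,w)$, $(b,a)$ or $(c,b)$, respectively. The three marks then satisfy

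$$\bigl|\,|s_0-p_0-q_0|-\rho\,\bigr|\le2\omega ,$$

which contradicts the choice of $\rho$. The move is legal.

*Clearness.* By (6),

$$[t'-m,t'+m]\subseteq[y-M,y+M].$$

This interval misses the old windows of $u$ and $v$. By (7), it also misses every difference that involves an old window. The old windows of $h$ lie below $2y-M\le 2t'-m$.

All other nonempty windows have radius at most $m$. Thus the windows of $u$ and $v$ among them, and the differences formed from them, lie within $2m$ of $Z$. The windows of $h$ among them lie within $m$ of $h$-marks, and these marks are farther than $6m$ from $2t'$. The marks themselves are handled by the choice of $t'$. The new state is therefore $m$-clear. ∎

### 2.5 The Schedule of Moves

A *request* names one of the three functions and an integer. The adversary may move before recording that integer as a mark. Applying Lemma 2 with all earlier windows taken into account would multiply the radii by $P$ for every request. The following recursion multiplies them by $P^2$ only when the number of requests doubles.

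**LEMMA 3**

*Let $0\le r\le d$. Suppose that the state is $P^{2r+4}$-clear and has at most $T-2^r$ marks. The adversary can process any $2^r$ requests, presented one at a time, using legal moves such that*

(i) *the frontier advances by at most $P^{2r+4}/2$;*

(ii) *every nonempty window created has radius at most $P^{2r}$;*

(iii) *the final state is $P^{2r+2}$-clear.*

**PROOF**

For $r=0$, apply Lemma 2 at the present moment with $M=P^4$, $w=1$ and $m=P^2$. Take the request as the announced mark, and record it after the move. The advance is at most $KP^2\le P^4/2$. Since the state was $P^4$-clear, the move passes no recorded mark, and its windows are empty.

Now assume the result for $r$. Start from a $P^{2r+6}$-clear state with frontier $y$, and put $M=P^{2r+6}$ and $m=P^{2r+4}$. Proceed in four stages. Both uses of Lemma 2 refer to the starting moment.

1. Process $2^r$ requests by induction. The state is now $P^{2r+2}$-clear, and the windows made since the start have radius at most $P^{2r}$.
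2. Apply Lemma 2 with $w=P^{2r}$. The new radii are at most $P^{2r+1}$, and the state becomes $m$-clear.
3. Process another $2^r$ requests by induction. The state is again $P^{2r+2}$-clear.
4. Apply Lemma 2 with $w=P^{2r+1}$. The new radii are at most $P^{2r+2}$, and the state becomes $m$-clear.

At each use of Lemma 2 we have $t\le y+(K+1)m$. Condition (6) therefore holds, because $3K+1\le P^2$. The total advance is at most $(2K+1)m\le M/2$. This proves (i)–(iii) for $r+1$. ∎

### 2.6 Brackets

The following notions are used for Theorem 2, in which $L$, the bounds and the variables are integers. An allocation $x$ is a *local minimum* if $F(y)\ge F(x)$ for every integer $y\in C$ with $\max_i|y_i-x_i|\le1$.

A *bracket* for $x$ is an integer box with $\alpha_i\le l_i\le x_i\le r_i\le\beta_i$ such that, for every $i$,

$$l_i=\alpha_i\ \text{ or }\ f_i(l_i-1)\ge F(x),\qquad\quad r_i=\beta_i\ \text{ or }\ f_i(r_i+1)\ge F(x). \tag{8}$$

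The bracket is *tight* if some index $j$ with $f_j(x_j)=F(x)$ satisfies both of the following:

$$\begin{aligned}&x_j=r_j\quad\text{or}\quad x_k=l_k\text{ for all }k\ne j;\\ &x_j=l_j\quad\text{or}\quad x_k=r_k\text{ for all }k\ne j.\end{aligned} \tag{9}$$

An allocation with a tight bracket is a local minimum. Indeed, a feasible neighbor $y$ inside the box has $y_j=x_j$ by (9). A neighbor outside the box has a coordinate of cost at least $F(x)$ by (8).

## 3. MAIN RESULTS

### 3.1 Equalization of Three Costs

**THEOREM 1**

*Let $d\ge1$ and $0<\varepsilon<2^{-(6d+10)^2}$. For every deterministic algorithm that makes fewer than $2^d$ evaluations, there is a standard instance with three piecewise linear costs on which its output is not $\varepsilon$-equalizing.*

*The instance can be chosen to have exactly one equalizing allocation, near which all three costs are strictly increasing.*

*Consequently, for all sufficiently small $\varepsilon$, every correct deterministic algorithm needs at least*

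$$2^{\frac16\sqrt{\log_2(1/\varepsilon)}-3}$$

*evaluations in the worst case.*

**PROOF**

*The costs.* Put $N=2P^{2d+4}$. By (4), $P=2^{9d+12}$, so

$$4N^2=2^{(6d+10)^2}. \tag{10}$$

The initial state has no marks or windows, so Lemma 3 applies with $r=d$. The frontier never exceeds $2+N/4$, and no move affects $h$ beyond $N-1$. We may therefore set $h=0$ on $(N-1,\infty)$ from the outset. Facts (F1)–(F4) remain true, and so does Lemma 1.

Extend $u,v,h$ to negative arguments by their values on the first cell. Let $\tilde u(p)$ be the mean of $u$ over $[p-\frac18,p+\frac18]$, and define $\tilde v$ and $\tilde h$ likewise. Put

$$f_1(x)=\frac{\tilde u(Nx)}{4N^2},\qquad f_2(x)=\frac{\tilde v(Nx)}{4N^2},\qquad f_3(x)=\frac{\tilde h(N-Nx)}{4N^2}. \tag{11}$$

The step values involved lie in $[0,N]$, so the averaged functions are $4N$-Lipschitz on $[0,N]$. Hence (11) is a piecewise linear standard instance. An allocation corresponds to

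$$p=Nx_1,\qquad q=Nx_2,\qquad s=N-Nx_3=p+q .$$

*The answers.* When the algorithm asks for an evaluation, the adversary treats an integer nearest to the corresponding argument of $u$, $v$ or $h$ as a request. Once the mark is recorded, it answers according to (11). The answer depends only on the cells adjacent to the mark. It therefore remains correct after all later moves.

When the algorithm outputs $x$, the adversary processes one more request, as though $f_1(x_1)$ had been asked. It repeats that request until there have been $T$ requests in all. The final state is $P^{2d+2}$-clear. In particular, Lemma 1 applies, and $|Nx_1-t|>1$.

*Rounding.* Given any allocation $(p,q,s)$, we construct $p',q'\ge0$ and $s'=p'+q'$, each within $1/4$ of the original coordinate, such that

$$\tilde u(p)\in u[p'],\qquad \tilde v(q)\in v[q'],\qquad \tilde h(s)\in h[s']. \tag{12}$$

Call a coordinate *near* if its distance to the integers is less than $1/8$.

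- If no coordinate is near, change nothing.
- If exactly one is near, move it to the nearest integer. Move one other coordinate by the same distance to restore $s=p+q$. That coordinate stays in its cell, and its averaged value is the value of that cell.
- If two or more are near, all three are at distance less than $1/4$ from integers, and rounding them preserves $s=p+q$.

In each case (12) holds.

*The output fails.* For the output allocation, $p'\ne t$. By Lemma 1, $(p',q')$ is separated. By (12), two of the averaged values differ by at least 1. By (10) and (11), two of the costs differ by more than $\varepsilon$.

*Uniqueness.* The same reasoning shows that every equalizing allocation lies in the box

$$|p-t|\le\tfrac14,\qquad |q-t|\le\tfrac14,\qquad |s-2t|\le\tfrac14 .$$

By clearness, $u$ and $v$ jump from $0$ to $t$ at the frontier, and $h$ drops from $t$ to $1$ at $2t$. All three $f_i$ are therefore nondecreasing on this box. For $p=q=t+\theta$ with $|\theta|<1/16$,

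$$\tilde u=\tilde v=\tfrac t2+4t\theta,\qquad \tilde h=\tfrac{t+1}2-8(t-1)\theta .$$

These are equal at $\theta=1/(24t-16)$, and near that allocation all three $f_i$ are strictly increasing. Any other allocation in the box gives more to one activity and less to another, so it is not equalizing.

The displayed bound follows by taking the largest admissible $d$. ∎

The unique equalizing allocation is a local minimum of $F$ of type $C_2$ in [6]. Thus deterministically finding such a point is hard even when it is known to exist. The adversary fixes each cost on a neighborhood of the queried point, so supplying derivatives of the $f_i$ would not help.

The construction also applies to two related problems. First, consider minimizing $\sum_i\phi_i(x_i)$ over the unit simplex. An allocation is *$\varepsilon$-stationary* if $\phi_i'(x_i)\le\phi_j'(x_j)+\varepsilon$ for all $i,j$ with $x_i>0$.

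Second, let $N$ players each choose one of three links, where link $i$ costs $c_i(m)$ under load $m$. Loads $x$ form a *pure equilibrium* if $c_i(x_i)\le c_j(x_j+1)$ whenever $x_i>0$ and $j\ne i$. One exists for arbitrary costs [15]. For nondecreasing costs, $O(\log N)$ queries suffice [4].

**COROLLARY 1**

(i) *A deterministic algorithm that evaluates only the derivatives $\phi_i'$ needs $2^{\Omega(\sqrt{\log(1/\varepsilon)})}$ evaluations to find an $\varepsilon$-stationary point for three functions with 1-Lipschitz derivatives.*

(ii) *A deterministic algorithm needs $2^{\Omega(\sqrt{\log N})}$ cost evaluations to find a pure equilibrium for $N$ players on three links with arbitrary costs in $\{0,\dots,N\}$.*

**PROOF**

For (i), take $\phi_i'=f_i$. In a standard instance, the stationarity inequality holds automatically when $x_i=0$. So an allocation is $\varepsilon$-stationary exactly when it is $\varepsilon$-equalizing.

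For (ii), take the largest $d$ with $2P^{2d+4}\le N$, and again set $h=0$ beyond $N-1$. Let $c_1(m)$ and $c_2(m)$ be the values of $u$ and $v$ on $(m-1,m)$. Let $c_3(m)$ be the value of $h$ on $(N-m,N-m+1)$.

The same adversary makes $(x_1,x_2)$ separated for the output of any algorithm using fewer than $2^d$ evaluations. The interval of some link $i$ then lies above that of another link $j$. An empty link has interval $\{0\}$, so $x_i>0$ and $x_j<N$. The two intervals contain $c_i(x_i)$ and $c_j(x_j+1)$ respectively. Hence the output is not an equilibrium. ∎

### 3.2 Local Minima

**THEOREM 2**

*Let $n\ge2$. Let $L$ and the bounds be integers, with $C$ nonempty, $\beta_i-\alpha_i\le R$ and $R\ge1$. For arbitrary real-valued costs, a deterministic algorithm finds an integer allocation with a tight bracket, and hence a local minimum, in $O(n\log(nR))$ evaluations. It uses $O(n)$ other operations per evaluation.*

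*For $\alpha_i=0$ and $\beta_i=L=R\ge n^2$, every deterministic algorithm for finding a local minimum needs $\Omega(n\log(nR))$ evaluations in the worst case.*

**PROOF**

Start with any integer allocation $x$, evaluate its costs, and take the bracket $l=\alpha$, $r=\beta$. Define

$$e_i^-=x_i-l_i,\qquad e_i^+=r_i-x_i,\qquad w_i=r_i-l_i,$$

$$\sigma^\pm=\sum_i e_i^\pm,\qquad \mu_i^\pm=\Bigl\lfloor\tfrac12\min(w_i,\sigma^\pm/n)\Bigr\rfloor .$$

The numbers $w_i$, $\sigma^\pm$ and $\mu_i^\pm$ depend only on the box. They cannot increase when it shrinks. Call the side $(i,\pm)$ *short* if $e_i^\pm<\mu_i^\pm$.

A *trial* proposes a transfer of $\delta\ge1$ units from $k$ to $j$ within the box. It evaluates the two new costs and then acts as follows.

- If $f_j(x_j+\delta)>F(x)$, reject the transfer and set $r_j=x_j+\delta-1$.
- Otherwise, if $f_k(x_k-\delta)>F(x)$, reject it and set $l_k=x_k-\delta+1$.
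- Otherwise accept the transfer.

The value $F(x)$ never increases, so (8) is preserved. Any shrinking of the box is called a *cut*. The algorithm repeats the following steps, using the first whenever it applies.

*Centering.* Suppose that $(j,-)$ is short. Choose $k$ maximizing $e_k^-$, and try a transfer of $\delta=\mu_j^--e_j^-$ units from $k$ to $j$. A short upper side is treated symmetrically.

Since $e_k^-\ge\sigma^-/n>e_j^-$, we have $k\ne j$. At the proposed point,

$$e_j^-=\mu_j^-,\qquad e_j^+\ge w_j/2\ge\mu_j^+,\qquad e_k^-\ge\sigma^-/(2n)\ge\mu_k^- . \tag{13}$$

The proposal is therefore inside the box. If it is accepted, the number of short sides decreases.

*Descent.* Suppose that no side is short. Choose $j$ with $f_j(x_j)=F(x)$. If (9) holds, stop.

Otherwise, by symmetry, assume $e_j^+\ge1$ and $e_k^-\ge1$ for some $k\ne j$. Try a transfer of one unit from $k$ to $j$. If it is accepted, also cut the box by setting $l_j$ equal to the new $x_j$. This preserves (8), because the old position of $j$ had cost equal to the old value of $F$.

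*Counting the steps.* Every cut at a side $(i,\pm)$ removes at least

$$\max(1,\mu_i^\pm)\ \ge\ \tfrac14\min(w_i,\sigma^\pm/n)$$

positions, measured before the step. In centering this follows from (13). In descent it follows from the absence of short sides.

The cut reduces both $w_i$ and $\sigma^\pm$ by the number of positions removed. Thus it multiplies the positive integer $w_i$ by at most $3/4$, or it multiplies the positive integer $\sigma^\pm$ by at most $1-1/(4n)$. Initially $w_i\le R$ and $\sigma^\pm\le nR$. There are therefore $O(n\log(nR))$ cuts.

Every step without a cut is an accepted centering step, and it decreases the number of short sides. Initially there are at most $2n$ short sides. A step with a cut creates at most four, since it affects only two coordinates. Hence there are $O(n\log(nR))$ steps. Each uses two evaluations and $O(n)$ other operations.

*Lower bound.* For an integer allocation $\theta$, put

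$$f_i(z)=z+\frac{i}{n+1}+2L\cdot\mathbf 1[z>\theta_i].$$

If $x\ne\theta$, the largest cost is attained at a unique $j$, and $x_j>\theta_j$. Some $k$ has $x_k<\theta_k$, and moving one unit from $j$ to $k$ lowers $F$. So $\theta$ is the only local minimum.

Each evaluation has two possible answers. The number of choices for $\theta$ is

$$\binom{L+n-1}{n-1}\ge L^{(n-1)/2}\qquad(L\ge n^2).$$

Taking logarithms proves the bound. ∎

For continuous variables, the algorithm encloses an exact local minimum and approximates its value.

**COROLLARY 2**

*Let the variables be real, with $n\ge2$, $C$ nonempty and $\beta_i-\alpha_i\le R$. Let every $f_i$ be $\Lambda$-Lipschitz, where $\Lambda>0$. With $O(n\log(n+\Lambda R/\varepsilon))$ evaluations, one can find $x\in C$ and an open box $\Omega\ni x$ such that*

$$F\ge F(x)-\varepsilon\ \text{ on }C\cap\Omega,\qquad F\ge F(x)\ \text{ on }C\cap\partial\Omega .$$

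*In particular, $\Omega$ contains a local minimum $x^*$ of $F$ over $C$ with $F(x)-\varepsilon\le F(x^*)\le F(x)$.*

**PROOF**

Put $\eta=\varepsilon/(n\Lambda)$ and choose $x^0\in C$. Apply Theorem 2 to the points of $x^0+\eta\mathbb Z^n$ that satisfy the bounds. Express the resulting bracket in the original units, and let

$$\Omega=\prod_i(l_i-\eta,\ r_i+\eta).$$

A feasible point of $\partial\Omega$ has a coordinate at an admissible grid point just outside the bracket. Thus (8) gives the boundary inequality.

By (9), every $y\in C\cap\Omega$ satisfies $|y_j-x_j|\le n\eta$. Hence $F(y)\ge f_j(y_j)\ge F(x)-\varepsilon$.

Finally, minimize $F$ over $C\cap\overline\Omega$. If the minimum equals $F(x)$, take $x^*=x$. Otherwise every minimizer lies in $\Omega$ and may serve as $x^*$. ∎

### 3.3 Equalization with Interval Minima

An *interval query* returns the minimum of one $f_i$ over a specified closed interval. It is easy to answer when the turning points of the cost are known, as in the graphical setting of [6].

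**THEOREM 3**

*For a standard instance with $n$ activities and $0<\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-equalizing allocation with $O(n^2\log^3(1/\varepsilon))$ interval queries.*

**PROOF**

Put $Q=\lceil3/\varepsilon\rceil$. For integers $0\le z\le Q$, define

$$g_i(z)=\Bigl\lfloor Q\,\min\{f_i(x):\ x\in[z/Q,(z+1)/Q]\cap[0,1]\}\Bigr\rfloor .$$

Then $g_i(0)=0$ and $0\le g_i\le Q$. Consecutive values differ by at most 1, and

$$g_i(z)\le Qf_i(z/Q)<g_i(z)+2. \tag{14}$$

One interval query gives the minimum of $g_i$ over any integer interval. All intervals below are sets of integers.

We maintain an integer vector $l\ge0$, its slack $\sigma=Q-\sum_i l_i\ge0$, and an integer level $\lambda$, such that

$$g_i(l_i)=\lambda,\qquad g_i\ge\lambda\ \text{ on }[l_i,l_i+\sigma]\qquad\text{for all }i. \tag{15}$$

Initially $l=0$ and $\lambda=0$.

*One round.* Suppose $\sigma\ge n$, and put $m=\lfloor\sigma/n\rfloor$. For an integer $\tau\ge\lambda$, let $y_i(\tau)$ be the last point of $[l_i,l_i+m]$ at which $g_i\le\tau$. Put

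$$\rho_i(\tau)=Q-\sum_{k\ne i}y_k(\tau)\ \ge\ l_i+m .$$

Call $\tau$ *high* if $g_j(z)\le\tau$ for some $j$ and some $z\in[l_j+m,\rho_j(\tau)]$. The level $Q$ is high. Bisection therefore finds a high $\tau$ such that either $\tau=\lambda$ or $\tau-1$ is not high. This does not require highness to be monotone in $\tau$.

Using its witnesses $j$ and $z$, set $l_j'=z$ and $l_i'=y_i(\tau)$ for $i\ne j$. Then $l'\ge l$ and $g_i(l_i')\le\tau$. The new slack satisfies $0\le\sigma'\le\sigma-m$. To restore (15) at level $\tau$, it remains to show that

$$g_i\ge\tau\quad\text{on}\quad[l_i',\,l_i'+\sigma']=\Bigl[l_i',\ Q-\sum_{k\ne i}l_k'\Bigr]. \tag{16}$$

If $\tau=\lambda$, this interval lies inside the one in (15).

Otherwise $\tau-1$ is not high. For every $i$ we then have $y_i(\tau-1)<l_i+m$ and

$$g_i\ge\tau\quad\text{on}\quad(\,y_i(\tau-1),\ \rho_i(\tau-1)\,]. \tag{17}$$

Consecutive values differ by at most 1, so $y_i(\tau)>y_i(\tau-1)$. Hence $l_i'>y_i(\tau-1)$ for every $i$, including $j$. The interval in (16) therefore lies inside the one in (17).

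*Termination.* Each round removes at least $\sigma/(2n)$ of the slack. After $O(n\log Q)$ rounds we have $\sigma<n$. Add one unit to $\sigma$ different coordinates of $l$. Every $g_i$ now equals $\lambda$ or $\lambda+1$. By (14), dividing by $Q$ gives an $\varepsilon$-equalizing allocation.

A round tests $O(\log Q)$ levels. Each test finds the $y_i(\tau)$ by bisection and uses $O(n\log Q)$ interval queries. The witness $z$ is also found by bisection. This gives the stated bound. ∎

If the costs are held by $n$ different parties, each can announce the required values of $\min g_i$ in $O(\log Q)$ bits. Equalization of standard instances thus has communication complexity polynomial in $n$ and $\log(1/\varepsilon)$. This contrasts with envy-free cake cutting, where four nonmonotone agents already need communication polynomial in $1/\varepsilon$ [11].

## 4. EXAMPLES

We first illustrate one move of the adversary. Start from (5), with a $u$-mark at 20, a $v$-mark at 24 and an $h$-mark at 44. The only unseparated pair is $(2,2)$. At $(20,24)$ the third activity has by far the lowest cost, which suggests that $p+q$ should be decreased.

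Move the frontier to 50 with radii $(a,b,c)=(3,7,15)$. The windows are

$$H_1=[41,47],\qquad V_1=[17,31],\qquad U_1=[5,35].$$

Condition (L0) holds. The set $A_1^*+B_1^*=[42,46]$ misses $\partial H_1$, and $H_1-V_1=[10,30]$ misses $\partial U_1$. Condition (L2) is vacuous. The move is legal, and by Lemma 1 the only unseparated pair is now $(50,50)$. The solution has passed to the other side of the queried point without any answer changing.

The widths matter. With $a=1$ we would have

$$u[21]=[20,49],\qquad v[24]=[23,24],\qquad h[45]=[1,50].$$

The pair $(21,24)$, which lies next to the marks, would not be separated.

Return to the legal move, and suppose that the next move passes a single $v$-mark at 1000 and the $h$-marks $720,750,\dots,1320$. Then $H-U_1\supseteq[685,1315]$, so (L2) forces $b>315$. An algorithm can thus use one window to force a much wider one. This growth is what Lemma 3 controls.

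Finally, we show why Theorem 2 does not solve (3). Take $n=2$, $L=1$ and $f_2(x)=x/4$. Let $f_1$ be piecewise linear through

$$(0,0),\quad(0.4,\,0.4),\quad(0.6,\,0.3),\quad(1,\,0.7).$$

The only equalizing allocation is $(0.2,0.8)$. But $(0.6,0.4)$ is also a local minimum of $F$, with costs $0.3$ and $0.1$. It is of type $C_1$, and the algorithm of Theorem 2 is allowed to stop at such a point.

## 5. CONCLUSIONS

Without monotonicity, the equalization and local minimax problems have different evaluation complexities. A local minimum of the largest cost remains as cheap to find as in the monotone case, up to a constant factor when the integer ranges are at least $n^2$. Equalization of standard instances is polylogarithmic for two activities, and polynomial for any number of activities when interval minima are available. With point evaluations and three activities, it is superpolynomial in $\log(1/\varepsilon)$ for every deterministic algorithm.

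Theorem 1 does not cover randomized algorithms, or algorithms that can also evaluate the integrals $\phi_i$. Nor is it known to be tight. Tabulating the costs and applying Theorem 3 to their linear interpolants gives an upper bound of $O(1/\varepsilon)$ evaluations for three activities. Whether the deterministic complexity is a power of $1/\varepsilon$, or lies strictly between the polylogarithmic and power rates, remains open.
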